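\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,mdframed}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\setX}{\mathbb{X}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\wh}{\widehat}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\rank}{\operatorname{rank}}

\title{\bf Computational Limits of Sparse plus Low-rank Tensor Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sum of a sparse and a low-rank tensor can be estimated with an error governed by its degrees of freedom, without any incoherence condition. The estimator behind this guarantee solves a nonconvex problem to global optimality. We show that efficient algorithms, adaptive or offline, cannot share the guarantee. Assume that worst-case lattice decoding needs exponential quantum time. Then for every polynomial-time estimator there is a sparse plus low-rank class, with polynomially fewer degrees of freedom than entries, on which its worst-case error is as large as that of unstructured least squares. For orthogonal designs this holds with the sharp constant one. The result already applies to matrix denoising, where either structure alone is handled by thresholding. We also give two unconditional results. There are random sparse plus low-rank tensors of side $d$ that polynomials of degree $d^{\Omega(1)}$ cannot tell from tensors with independent entries. The usual convex relaxation fails on an explicit matrix for all values of its tuning parameters.
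\end{abstract}

\section{Introduction}

Sparse plus low-rank models describe data made of a few global patterns and a few local deviations. They underlie robust principal component analysis \cite{CLMW,CSPW}, multi-task regression \cite{ANW} and robust tensor estimation \cite{CLX}. The efficient algorithms in these works assume that the low-rank component is incoherent or has small entries. Some such assumption is needed to separate the two components.

Prediction does not require this separation. Qin and Chen \cite{QC} study streaming matrix-valued responses through the Tensor-on-Matrix (ToM) regression model. Their central statistical result \cite[Theorem 6]{QC} shows that constrained least squares recovers the \emph{sum} of the components at a rate set by the degrees of freedom. It needs no incoherence, and the sizes of the components enter only through a logarithm. They propose projected stochastic gradient updates as a practical substitute for this estimator, and leave the analysis of these updates open.

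There is reason to expect an efficient substitute to exist. The design is well conditioned and the noise is Gaussian. A sparse matrix is denoised by thresholding its entries, and a low-rank matrix by thresholding its singular values. The known hardness results also concern other tasks: exact minimization of the robust PCA objective \cite{GV}, recovery of the individual components \cite{Chen}, rank constraints on several tensor modes at once \cite{ZX,LZ}, and sparse regression with ill-conditioned designs \cite{ZWJ,GVV}. This leaves a basic question.

\begin{mdframed}
\centering {\bf Question}: Can an efficient algorithm attain the sparse plus low-rank prediction rate?
\end{mdframed}

We answer it in the negative, under a standard lattice assumption. The results are easiest to state for a $d\times d$ matrix observed in standard Gaussian noise. Fix any $\rho\in(0,1)$, and let the matrix be the sum of a matrix of rank $d^\rho$ and a matrix with $d^{2-c}$ nonzero entries. Exhaustive search has squared error $O((d^{1+\rho}+d^{2-c})\log d)$, while returning the observation has squared error $d^2$.

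\begin{itemize}
\item \emph{Polynomial-time estimators.} For every polynomial-time estimator there is $c>0$ for which it cannot guarantee error $(1-\eta)d^2$, for any fixed $\eta>0$ (Theorem~\ref{thm:main}). Its output need not be sparse or low-rank. The proof is a reduction from \emph{worst-case} lattice decoding (Theorem~\ref{thm:red}).
\item \emph{Low-degree estimators.} Without any assumption, and with $c$ depending only on $\rho$, the class carries a distribution that looks i.i.d.\ to polynomials of degree $d^c$. Estimators of this degree therefore gain nothing from the structure (Theorem~\ref{thm:ld}).
\item \emph{Convex relaxation.} Nuclear norm plus $\ell_1$ regularization has error $\Omega(d^2)$ on an explicit member of the class, however it is tuned (Proposition~\ref{prop:convex}).
\end{itemize}
The first two results hold for ToM regression with any well-conditioned design. To our knowledge, they give the first statistical--computational gap for estimating the sum of a sparse and a low-rank matrix.

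Our starting point is matrix rigidity \cite{Valiant}, whose relation to robust PCA is discussed in \cite{CSPW,TTV}. An oscillating function of an inner product is close to a low-degree polynomial on the typical range of that inner product. Alman and Williams \cite{AW} used this to show that Walsh--Hadamard matrices are not rigid, and Daniely \cite{Daniely} used it to prove hardness of learning halfspaces. We use it to place pseudorandom matrices inside the sparse plus low-rank class. The pseudorandomness comes from continuous learning with errors \cite{BRST}, whose connection to cosine features was exploited in \cite{SZB}. Our lattice reduction follows the plan of \cite{Regev,PRS,BRST}. We need it with exponentially many samples, so we prove its classical part in full.

{\bf Notation}: Tensors are calligraphic, and matrices and vectors are bold. We identify a tensor in $\R^{d_1\times d_2\times d_3}$ with its mode-1 unfolding in $\R^{d_1\times d_2d_3}$, and $\rank$ refers to this unfolding. We write $\|\cdot\|_F$, $\|\cdot\|$ and $\|\cdot\|_*$ for the Frobenius, spectral (or Euclidean) and nuclear norms. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, and $\|\cdot\|_0$ counts nonzero entries. Logarithms are natural, $\phi$ is the standard normal density, and TV is total variation distance.

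\section{Sparse plus Low-rank Tensor-on-Matrix Regression Model}

Let $d_1=d_2=d$ and $1\le d_3\le d$. Put $p=dd_3$, so that the regression tensor $\cX^\star\in\R^{d\times d\times d_3}$ has $D=dp$ entries. Collecting $d_4$ inputs as the columns of $\bm A\in\R^{d_3\times d_4}$, we observe
\begin{equation}\label{eq:model}
\cY=\cX^\star\times_3^1\bm A+\cE,\qquad (\cX\times_3^1\bm A)(i,j,t)=\sum_{k=1}^{d_3}\cX(i,j,k)\bm A(k,t),
\end{equation}
where $\cE$ has i.i.d.\ $\cN(0,\sigma_e^2)$ entries. The design is known to the estimator. It may be deterministic, or random and independent of $\cE$. We require the restricted isometry property
\begin{equation}\label{eq:rip}
(1-\delta)\bm I\preceq\frac{\bm A\bm A^\top}{d_4\sigma_a^2}\preceq(1+\delta)\bm I,\qquad 0\le\delta<1 .
\end{equation}
All these parameters may depend on $d$. Matrix denoising is the case $d_3=d_4=1$, $\bm A=\sigma_a=\sigma_e=1$ and $\delta=0$.

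\paragraph{Structured class}
For $\rho\in(0,1)$ and $c>0$, define
\[
\setX(\rho,c)=\big\{\cS+\cL:\ \rank(\cL)\le d^\rho,\ \ \|\cS\|_0\le d^{-c}D,\ \ \|\cS\|_\infty,\|\cL\|_\infty\le d^\rho\big\}.
\]
Here $\cL$ has Tucker rank at most $(d^\rho,d,d_3)$, tensor train rank at most $(d^\rho,d_3)$ and tubal rank at most $d^\rho$. It has $O(d^{\rho-1}D)$ parameters in each format, so our lower bounds apply to all three models of \cite{QC}. We measure signals and errors in units of the effective noise level $\sigma$:
\[
\sigma^2=\frac{\sigma_e^2}{(1+\delta)d_4\sigma_a^2},\qquad
R_d(\wh\cX;\rho,c)=\sup_{\cX^\star\in\sigma\setX(\rho,c)}\frac{\E\|\wh\cX-\cX^\star\|_F^2}{D\sigma^2}.
\]

\paragraph{Unstructured baseline and statistical benchmark}
Unstructured least squares has $1\le R_d\le\frac{1+\delta}{1-\delta}$ by \cite[Proposition 2]{QC}. Exhaustive search does polynomially better, as the following version of \cite[Theorem 6]{QC} records.

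\begin{proposition}\label{prop:upper}
Some estimator satisfies $R_d(\wh\cX;\rho,c)=O\big(\frac{1+\delta}{1-\delta}(d^{\rho-1}+d^{-c})\log d\big)$.
\end{proposition}
Appendix~\ref{app:upper} contains the short proof.

\section{Computational Lower Bounds for Structured ToM Regression}

\subsection{Polynomial-time Estimators}

An estimator \emph{runs in time $T(d)$} if a randomized algorithm, given $d$, can generate the model parameters and the design, read $\cY$, and write the estimate within $T(d)$ steps on every input. Real numbers are read to finite precision.

For a full-rank lattice $\Lambda\subset\R^n$, let $\lambda_1(\Lambda)$ be the length of a shortest nonzero vector. In \emph{bounded distance decoding} (BDD), we are given a basis of $\Lambda$ and a point within distance $\lambda_1(\Lambda)/n^{10}$ of $\Lambda$. We must return the closest lattice vector with probability at least $2/3$.

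\begin{assumption}\label{ass}
There are constants $\kappa,b>0$ such that no quantum algorithm solves all $n$-dimensional BDD instances of bit length at most $n^b$ in time $O(2^{\kappa n})$.
\end{assumption}

This is a worst-case assumption. Approximating $\lambda_1$ within polynomial factors reduces to BDD \cite{LM}, and exponential hardness of such problems underlies the concrete security of lattice cryptography \cite{ABB}. Recent progress on finding shortest vectors lowers the constant in the exponent \cite{Hhan}.

\begin{theorem}[Hardness of sparse plus low-rank prediction]\label{thm:main}
Suppose Assumption~\ref{ass} holds. For every $\rho\in(0,1)$ and $C\ge1$ there is $c>0$ such that every estimator running in time $O(d^C)$ satisfies
\[
\limsup_{d\to\infty}R_d(\wh\cX;\rho,c)\ge1 .
\]
\end{theorem}

Together with Proposition~\ref{prop:upper}, this shows that every polynomial-time estimator misses the minimax rate by a power of $d$ when $\delta$ stays away from one. When $\delta\to0$, unstructured least squares attains the lower bound, including its constant. Theorem~\ref{thm:main} follows from an unconditional reduction.

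\begin{theorem}[Reduction from worst-case decoding]\label{thm:red}
There are a universal constant $C_0$ and, for each $\rho\in(0,1)$, a constant $u_0$ with the following property. Fix $\eta\in(0,1)$ and $b>0$. Let $d=d(n)$ be computable in time polynomial in $n$, and put $u=n/\log d$. Suppose that an estimator runs in time $T(d)$ and that, for all large $n$,
\[
u_0\le u\le(\log d)^{\rho/50}\qquad\text{and}\qquad R_d\big(\wh\cX;\rho,u^{-34/\rho}\big)\le1-\eta .
\]
Then all $n$-dimensional BDD instances of bit length at most $n^b$ can be solved in quantum time $O(T(d)^{C_0})$.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:lattice}. The hard signal is a sum of matrices with entries $\cos\ip{\bm g_i}{\bm w_j}$, where $\bm g_i,\bm w_j\in\R^n$ and the phases have size about $\sqrt n$. Replacing the cosine by a Taylor polynomial whose degree is a small multiple of $n$ gives a low-rank matrix. The polynomial is accurate except at a few large phases, and these form the sparse component. A good estimator must therefore denoise the signal. No estimator can do so when the phases are independent and uniform, and distinguishing the two cases suffices to decode lattices.

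\begin{remark}[Weaker assumptions]
Suppose only that BDD has no quantum algorithm with time $2^{O(n^{1-\epsilon'})}$ for any $\epsilon'>0$. For $\epsilon\in(0,1)$, apply Theorem~\ref{thm:red} with $\log d\sim n^{1-\rho\epsilon/100}$. The conclusion of Theorem~\ref{thm:main} then holds for all polynomial-time estimators with $c=(\log d)^{-\epsilon}$. The gap is still $\exp(\Omega((\log d)^{1-\epsilon}))$.
\end{remark}

\begin{remark}[The role of spikiness]
For matrix denoising with rank $r$, sparsity $s$ and $\|\cL\|_\infty\le\alpha$, the convex estimator of \cite{ANW} has squared error $O(rd+s\log d+\alpha^2s)$. The last term reflects the non-identifiability of the components, and it is statistically unnecessary for their sum. Theorem~\ref{thm:main} shows that it has a computational counterpart: no polynomial-time estimator of the sum has error $(rd+s)(\alpha d)^{o(1)}$.
\end{remark}

\subsection{Low-degree Estimators}

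In Theorem~\ref{thm:main}, the exponent $c$ depends on the running time. We next obtain a fixed exponent, without assumptions, in the low-degree model of estimation \cite{SW}. A polynomial estimator could fail simply because the signal has a wide dynamic range. To exclude this explanation, we prove that the signal itself is indistinguishable from an i.i.d.\ one with constant variance.

\begin{theorem}[Low-degree indistinguishability]\label{thm:ld}
For every $\rho\in(0,1)$ there is $c>0$ such that the following holds for each fixed $\tau>0$ and all large $d$. Let $m=\lceil d^{30c}\rceil$. Let $\pi_0$ be the law of a tensor with i.i.d.\ entries, each equal to $\sqrt{\tau/m}$ times a sum of $m$ independent uniform signs. There is a distribution $\pi$ supported on $\setX(\rho,c)$ such that
\begin{equation}\label{eq:gram}
\big|\E_\pi f^2-\E_{\pi_0}f^2\big|\le d^{-c}\,\E_{\pi_0}f^2
\end{equation}
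for every polynomial $f$ of degree at most $d^c$ in the entries of the tensor. Consequently, if $\cX^\star/\sigma\sim\pi$ and each entry of $\wh\cX$ is a polynomial of degree at most $d^c$ in $\cY$, then
\begin{equation}\label{eq:ldrisk}
\frac{\E\|\wh\cX-\cX^\star\|_F^2}{D\sigma^2}\ge\frac{\tau}{1+\tau}-o(1).
\end{equation}
The coefficients of the estimator may depend arbitrarily on $\bm A$ and $\pi$.
\end{theorem}

The proof is in Appendix~\ref{app:ld}. When $\delta=0$, scalar shrinkage of least squares attains \eqref{eq:ldrisk}, and the bound approaches one as $\tau$ grows.

Neither structure alone allows \eqref{eq:gram}. Under $\pi_0$, the unfolding $\bm X$ has $\E\|\bm X\|_F^2=\tau D$, $\E\sum X_{ij}^4=O(\tau^2D)$ and $\E\|\bm X\bm X^\top\|_F^2=O(\tau^2D^2/d)$. An $s$-sparse matrix has $\sum X_{ij}^4\ge\|\bm X\|_F^4/s$, and a rank-$r$ matrix has $\|\bm X\bm X^\top\|_F^2\ge\|\bm X\|_F^4/r$. Each structure is thus visible at degree four, while their sum can remain hidden up to degree $d^c$.

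\subsection{Convex Relaxation}

For the most widely used method, an explicit matrix already shows the failure.

\begin{proposition}\label{prop:convex}
Let $d$ be a power of two, let $\bm H\in\{\pm1\}^{d\times d}$ be the Walsh--Hadamard matrix, and let $\bm Z=\bm H+\bm W$ with $\bm W$ standard Gaussian. For every $\rho\in(0,1)$ there is $c>0$ such that $\bm H\in\setX(\rho,c)$ for large $d$. With probability tending to one, simultaneously for all $\lambda_L,\lambda_S>0$, every minimizer of
\[
\tfrac12\|\bm Z-\bm L-\bm S\|_F^2+\lambda_L\|\bm L\|_*+\lambda_S\|\bm S\|_1
\]
satisfies $\|\wh{\bm L}+\wh{\bm S}-\bm H\|_F>d/10$.
\end{proposition}
We prove this in Appendix~\ref{app:convex}.

\subsection{Consequences for Structured Adaptive Updates}

Consider an online algorithm that processes polynomially many samples, with polynomial time per sample. Its final iterate is a polynomial-time estimator in \eqref{eq:model}, with $d_4$ equal to the length of the whole stream. If the inputs are i.i.d.\ isotropic Gaussian and $d_4/d_3\to\infty$, then \eqref{eq:rip} holds with some $\delta\to0$ on an event of probability tending to one \cite[Theorem 3]{QC}. Conditioning on this event, Theorem~\ref{thm:main} says that the algorithm cannot guarantee any constant-factor improvement over unstructured least squares.

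This covers the sparse and low-rank hard thresholding update of \cite{QC}, with any efficient rule for its step sizes, inner iterations, sparsity level and ranks. Under Assumption~\ref{ass}, a theorem showing that this update reaches the statistical benchmark in polynomial time must place further conditions on the regression tensor.

\section{Conclusion}

Sparsity and low rank are each easy to exploit, but their sum is not. Under exponential hardness of worst-case lattice decoding, each efficient estimator loses the entire statistical benefit of the model on some class with polynomially fewer parameters than entries. Low-degree estimators lose it unconditionally. Conditions such as bounded spikiness, introduced for identifiability, therefore also matter for computation when only prediction is required.

The exponents $c$ in our proofs are small, and the hard signals rely on cancellation between the two components. We do not determine the optimal polynomial-time rate at every rank and sparsity. It also remains open whether a standard assumption gives a single $c>0$ for all polynomial running times.

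\appendix

\section{Proof of Proposition~\ref{prop:upper}}\label{app:upper}

Write the unfolding of $\cL$ as $\bm U\bm V^\top$, where $\bm U$ has at most $d^\rho$ orthonormal columns. Then $\|\bm V\|_\infty\le d^2$. Rounding the entries of $\bm U$, $\bm V$ and $\cS$ to multiples of $d^{-6}$ gives a set $\mathbb M$ that covers $\setX(\rho,c)$ at Frobenius radius one, with
\[
\log|\mathbb M|=O\big((d^{\rho-1}+d^{-c})D\log d\big).
\]
Let $\wh\cX$ be the least-squares estimator over $\sigma\mathbb M$, and choose $\cX'\in\sigma\mathbb M$ with $\|\cX'-\cX^\star\|_F\le\sigma$. For $\mathcal H=(\wh\cX-\cX')\times_3^1\bm A$, optimality and \eqref{eq:rip} give
\[
\|\mathcal H\|_F^2\le2\ip{\cE+(\cX^\star-\cX')\times_3^1\bm A}{\mathcal H}\le2(G+\sigma_e)\|\mathcal H\|_F .
\]
Given $\bm A$, the quantity $G$ is the largest absolute value of at most $|\mathbb M|$ variables with law $\cN(0,\sigma_e^2)$. Hence $\E\|\mathcal H\|_F^2=O(\sigma_e^2\log|\mathbb M|)$. The lower bound in \eqref{eq:rip} finishes the proof. \qed

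\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:red}}\label{app:lattice}

We work under the hypotheses of Theorem~\ref{thm:red} and put $c=u^{-34/\rho}$. The constant $u_0$ is large in terms of $\rho$ only, and $n$ is large in terms of all fixed constants. Since $n\le(\log d)^2$ and $c\log d\ge(\log d)^{0.32}$, every fixed power of $n$ is $o(d^c)$. Also, $e^{-n}\le d^{-u_0}$.

Continuous random variables are generated with enough bits to change the output law of each call to the estimator by at most $e^{-n}$. This costs a polynomial factor in time, and we suppress it below.

Fix an integer $\tau$ with $\tau/(\tau+2)\ge1-\eta/3$, and let $m=\tau n^2$ and $B=m/n$. An array of phases $(\theta_{ijl})$ defines the matrix
\begin{equation}\label{eq:signal}
X_{ij}=\frac1n\sum_{l=1}^m\cos\theta_{ijl}\in[-B,B],\qquad i\le d,\quad j\le p .
\end{equation}
Let $\bm g_1,\dots,\bm g_d\sim\cN(\bm0,\bm I_n)$, and let the vectors $\bm w_{jl}$ be uniform on the sphere of radius $4\sqrt n$, all independent.

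\subsection{The structured signal}

\begin{lemma}\label{lem:taylor}
Let $\theta_{ijl}=\ip{\bm g_i}{\bm w_{jl}}$. With probability $1-O(md^{-c})$, there is $\bm X^\circ\in\setX(\rho,c)$ with $\|\bm X-\bm X^\circ\|_F\le d^{-2}$.
\end{lemma}

\begin{proof}
Let $h=\rho/(4\log u)$ and $k=\lceil h\log d\rceil$, so that $d^{\rho/4}\le u^k\le ud^{\rho/4}$. Let $P$ be the Taylor polynomial of the cosine at zero of order $k-1$. For all real $\theta$,
\begin{equation}\label{eq:taylor}
|\cos\theta-P(\theta)|\le|\theta|^k/k!\le(e|\theta|/k)^k .
\end{equation}
Define $L_{ij}=\frac1n\sum_lP(\theta_{ijl})$.

\paragraph{Step 1: rank.}
Each column of $\bm L$ lists the values at $\bm g_1,\dots,\bm g_d$ of an $n$-variate polynomial of degree less than $k$. Therefore
\[
\rank(\bm L)\le\binom{n+k}{k}\le\big(e(1+u/h)\big)^k\le u^{2k}\le d^\rho .
\]

\paragraph{Step 2: sparsity.}
Let $t=ke^{-1}u^{-16/\rho}$. For $|\theta|\le t$, the bound \eqref{eq:taylor} is at most $u^{-16k/\rho}\le d^{-4}$. Each phase has law $\cN(0,16n)$, so
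\[
\Pr(|\theta_{ijl}|>t)\le2\exp\Big(-\frac{h^2u^{-32/\rho}}{32e^2u}\log d\Big)\le2d^{-2c}.
\]
The last step uses $u^{2/\rho-1}h^2\ge uh^2\ge64e^2$.

Put $S_{ij}=X_{ij}-L_{ij}$ if $|\theta_{ijl}|>t$ for some $l$, and $S_{ij}=0$ otherwise. By Markov's inequality, $\|\bm S\|_0\le d^{-c}D$ except with probability $2md^{-c}$. The matrix $\bm X^\circ=\bm L+\bm S$ satisfies $\|\bm X-\bm X^\circ\|_F\le Bd^{-4}\sqrt D\le d^{-2}$.

\paragraph{Step 3: size of the entries.}
There are at most $d^4$ phases. Except with probability $2d^{-4}$, all have absolute value at most $16\sqrt{n\log d}=16\sqrt u\log d$. On this event, \eqref{eq:taylor} gives $|P(\theta_{ijl})|\le1+(16e\sqrt u/h)^k\le1+u^k$. All entries of $\bm L$ and $\bm S$ are then bounded by $B(2+u^k)\le d^\rho$.
\end{proof}

\subsection{From phase noise to additive noise}

The lattice will supply noisy phases, whereas the estimator expects an exact signal plus Gaussian noise. We convert one into the other by deconvolution and rejection sampling, in the spirit of \cite{LBP}.

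\begin{lemma}\label{lem:channel}
Let $\beta\le n^{-3}$. There is an efficient randomized map $\mathsf K$ with the following property. For every $\theta\in\R$, if $\psi=\theta+\beta z\bmod2\pi$ with $z\sim\cN(0,1)$, then $\mathsf K(\psi)$ is within TV distance $O(e^{-n})$ of $\cN(n^{-1}\cos\theta,1)$.
\end{lemma}

\begin{proof}
Write $\cos^j\psi=\sum_{|l|\le j}a_{jl}e^{\mathrm il\psi}$, where $a_{jl}=a_{j,-l}\ge0$ and $\sum_la_{jl}=1$. Put
\[
q_j(\psi)=\sum_{|l|\le j}a_{jl}e^{\beta^2l^2/2}e^{\mathrm il\psi}.
\]
Then $\E_zq_j(\theta+\beta z)=\cos^j\theta$, and $|q_j|\le2$ for $j\le n$. With the Hermite polynomials given by $e^{xy-x^2/2}=\sum_jH_j(y)x^j/j!$, define
\[
K(y,\psi)=\sum_{j=0}^n\frac{H_j(y)}{j!\,n^j}\,q_j(\psi),\qquad I=[-2\sqrt n,2\sqrt n].
\]
For $x>0$ we have $\sum_j|H_j(y)|x^j/j!\le e^{x|y|+x^2/2}$. Taking $x=n^{-1/2}$ gives $|H_j(y)|/(j!n^j)\le e^3n^{-j/2}$ on $I$. Hence, uniformly for $y\in I$,
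\begin{equation}\label{eq:kernel}
\tfrac12\le K(y,\psi)\le\tfrac32,\qquad \phi(y)\,\E_zK(y,\psi)=(1+O(e^{-n}))\,\phi(y-n^{-1}\cos\theta).
\end{equation}
Orthogonality gives $\int K\phi\,dy=1$ and $\int K^2\phi\,dy\le2$. By Cauchy--Schwarz, $|\int_IK\phi\,dy-1|\le2e^{-n}$ for every $\psi$.

Let $\mathsf K(\psi)$ be drawn, by rejection sampling, from the density on $I$ proportional to $K(y,\psi)\phi(y)$. By \eqref{eq:kernel}, its density averaged over $z$ is $(1+O(e^{-n}))\phi(y-n^{-1}\cos\theta)$ on $I$. This proves the lemma.
\end{proof}

\subsection{From estimation to testing}

\begin{lemma}\label{lem:test}
Let $\beta\le n^{-3}$. There is a test on $d$ pairs $(\bm g_i,\psi_i)$, running in time polynomial in $T(d)$, whose acceptance probabilities in the following two cases differ by at least $d^{-3}$:
\begin{enumerate}
\item[(a)] $\psi_i=\ip{\bm g_i}{\bm w}+\beta z_i\bmod2\pi$, where $\|\bm w\|=4\sqrt n$ and the $z_i$ are independent standard normal variables;
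\item[(b)] the $\psi_i$ are uniform and independent of each other and of the $\bm g_i$.
\end{enumerate}
Its acceptance probability is unchanged when one orthogonal matrix is applied to all the $\bm g_i$.
\end{lemma}

\begin{proof}
The test first applies a Haar orthogonal matrix to all the $\bm g_i$. This gives the invariance, and lets us take $\bm w$ uniform on its sphere in case (a).

Lemma~\ref{lem:denoise} turns the estimator into a denoiser with mean squared error at most $(1-\eta)D$ on $\setX(\rho,c)$. Let $\wh{\bm X}$ be this denoiser with its output clipped to $[-B,B]$. Clipping does not increase the distance to any matrix of the form \eqref{eq:signal}.

\paragraph{Step 1: hybrids.}
Order the $J=pm$ pairs $(j,l)$. In hybrid $a\in\{0,\dots,J\}$, the first $a$ pairs have phases $\theta_{ijl}=\ip{\bm g_i}{\bm w_{jl}}$. All other phases are independent and uniform. With $\bm W$ standard Gaussian, let
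\[
\Phi_a=D^{-1}\E\|\wh{\bm X}(\bm X+\bm W)-\bm X\|_F^2\quad\text{in hybrid }a .
\]
The normalized loss always lies in $[0,4B^2]$.

In hybrid $0$, the entries of $\bm X$ are i.i.d.\ and converge in law to $\cN(0,\tau/2)$. Lemma~\ref{lem:mmse} gives $\Phi_0\ge1-\eta/3-o(1)$.

In hybrid $J$, apply Lemma~\ref{lem:taylor}. On its event, the laws of $\bm X+\bm W$ and $\bm X^\circ+\bm W$ given the phases are within TV distance $d^{-2}$. Thus
\[
\Phi_J\le\big(\sqrt{1-\eta}+d^{-2}\big)^2+O\big(B^2(d^{-2}+md^{-c})\big)=1-\eta+o(1).
\]
It follows that $\Phi_0-\Phi_J\ge\eta/2$.

\paragraph{Step 2: the test.}
Choose $a\in\{1,\dots,J\}$ uniformly, and let $(j,l)$ be the $a$th pair. Using the given $\bm g_i$, generate the phases of all other pairs as in hybrid $a$. Let $\bm X^-$ be the sum \eqref{eq:signal} with the pair $(j,l)$ omitted. In column $j$, set
\[
Z_{ij}=X^-_{ij}+\mathsf K(\psi_i),\qquad X'_{ij}=X^-_{ij}+n^{-1}\cos\psi_i .
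\]
In the other columns, let $\bm X'$ equal $\bm X^-$, and let $\bm Z$ equal $\bm X^-$ plus standard Gaussian noise. Accept with probability $\|\wh{\bm X}(\bm Z)-\bm X'\|_F^2/(4B^2D)$.

\paragraph{Step 3: the advantage.}
In both cases we may write $\psi_i=\theta_{ijl}+\beta z_i\bmod2\pi$. The phase is $\ip{\bm g_i}{\bm w}$ in case (a), and is uniform and independent of everything else in case (b). The resulting matrix $\bm X$ follows hybrid $a$ and hybrid $a-1$, respectively.

The matrices $\bm X'$ and $\bm X$ differ only in column $j$, by at most $\beta|z_i|/n$ in row $i$. Replacing $\bm X'$ by $\bm X$ therefore changes the expected normalized loss by at most
\[
\frac dD\cdot\frac{4B\beta}{n}=\frac{4\tau^2n^2\beta}{J}=o(1/J).
\]
After this replacement, the loss depends only on $(\bm X,\bm Z)$ and the coins of the denoiser. By Lemma~\ref{lem:channel}, this pair is within TV distance $O(de^{-n})$ of $(\bm X,\bm X+\bm W)$. Averaging over $a$, the sum telescopes, and the acceptance probabilities differ by at least
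\[
\frac{\Phi_0-\Phi_J-o(1)}{4B^2J}-O(de^{-n})\ge d^{-3},
\]
since $J\le d^2m$.
\end{proof}

\subsection{From testing to decoding}

Let $\Lambda^*$ be the dual lattice. For $\ell>0$, let $G_\ell$ be the distribution on $\Lambda^*$ with weights proportional to $\exp(-2\pi\ell^2\|\bm v\|^2/n)$. As in \cite{PRS}, we locate an unknown vector from the acceptance probabilities of a test. In our setting it is enough to compute a center of mass.

\begin{lemma}\label{lem:decode}
Let $0<\ell\le\lambda_1(\Lambda)/n^{10}$. Given a point $\bm t$ within distance $2\ell$ of $\Lambda$ and $d^{39}$ independent samples from $G_\ell$, a classical algorithm finds the closest lattice vector with probability at least $1-2^{-\sqrt d}$, in time polynomial in $T(d)$.
\end{lemma}

\begin{proof}
Put $\zeta=n^{-4}$, $x_0=4\sqrt{n/(1-\zeta^2)}$ and $\beta=\zeta\sqrt{1+x_0^2}\le n^{-3}$. We use the test of Lemma~\ref{lem:test} with this $\beta$.

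\paragraph{Step 1: a radial function.}
For $\bm w\in\R^n$, consider the sample
\begin{equation}\label{eq:sample}
\bm g=\sqrt{1-\zeta^2}\,\bm y+\zeta\bm z,\qquad \psi=\ip{\bm y}{\bm w}+\zeta z'\bmod2\pi,
\end{equation}
where $\bm y,\bm z,z'$ are independent and standard normal. Then $\bm g$ is standard normal. Given $\bm g$, the unreduced label is normal with mean $\sqrt{1-\zeta^2}\ip{\bm g}{\bm w}$ and variance $\zeta^2(1+\|\bm w\|^2)$.

Let $F(\bm w)$ be the acceptance probability on $d$ such samples, minus the acceptance probability in case (b). It depends only on $\|\bm w\|$, and it has three further properties.
\begin{enumerate}
\item[(i)] If $\|\bm w\|=x_0$, then $|F(\bm w)|\ge d^{-3}$. This is Lemma~\ref{lem:test}.
\item[(ii)] If $\|\bm w\|\ge n^5$, then $|F(\bm w)|\le e^{-n}$. Indeed, a normal variable with variance at least $n^2$, reduced modulo $2\pi$, is within TV distance $O(e^{-n^2/2})$ of uniform.
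\item[(iii)] $F$ is $d$-Lipschitz. Even if the vectors $\bm y$ are revealed, the Kullback--Leibler divergence between the sample sets for $\bm w$ and $\bm w'$ is $d\|\bm w-\bm w'\|^2/(2\zeta^2)$. Pinsker's inequality gives the claim.
\end{enumerate}

\paragraph{Step 2: lattice samples can replace normal samples.}
Let $\nu=\sqrt n/(2\sqrt\pi\,\ell)$. If $\bm v\sim G_\ell$, then $\bm y=\bm v/\nu$ has weights proportional to $e^{-\|\bm y\|^2/2}$ on $\Lambda^*/\nu$. We claim that using this $\bm y$ in \eqref{eq:sample} changes the law of $(\bm g,\psi)$ by $O(e^{-n})$ in TV distance, provided $\|\bm w\|\le3n^5$.

Before reduction modulo $2\pi$, the new density is proportional to the sum over $\bm y\in\Lambda^*/\nu$ of
\[
\exp\Big(-\frac{\|\bm y\|^2}{2}-\frac{\|\bm g-\sqrt{1-\zeta^2}\,\bm y\|^2+(\psi-\ip{\bm y}{\bm w})^2}{2\zeta^2}\Big).
\]
The old density is proportional to the integral of the same function. As a function of $\bm y$, it is a Gaussian with covariance $\zeta^2(\bm I+\bm w\bm w^\top)^{-1}\succeq n^{-19}\bm I$. By Poisson summation, the ratio of sum to integral is a constant times $1+\varepsilon(\bm g,\psi)$, where
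\[
|\varepsilon(\bm g,\psi)|\le\sum_{\bm\xi\in\nu\Lambda\setminus\{\bm0\}}e^{-2\pi^2n^{-19}\|\bm\xi\|^2}\le\sum_{j\ge1}(2j+3)^ne^{-n^2j^2}\le e^{-n}.
\]
Here we used $\lambda_1(\nu\Lambda)^2\ge n^{21}/(4\pi)$. We also used the packing bound that at most $(2j+3)^n$ points of $\nu\Lambda$ have norm below $(j+1)\lambda_1(\nu\Lambda)$. The claim follows.

\paragraph{Step 3: locating the center.}
Write $\bm t=\bm t_0+\bm r$ with $\bm t_0\in\Lambda$ and $\|\bm r\|\le2\ell$. Put $\bm w=2\pi\nu\bm r$, so that $\|\bm w\|\le2\sqrt{\pi n}<x_0$. For a lattice sample,
\[
\ip{\bm y}{\bm w}\equiv2\pi\ip{\bm v}{\bm t}\pmod{2\pi}.
\]
We can therefore generate \eqref{eq:sample} for $\bm w-x\bm e_j$, for any real $x$ and coordinate vector $\bm e_j$, without knowing $\bm w$.

Consider $f(x)=F(\bm w-x\bm e_j)$ on $I=[-2n^5,2n^5]$. This function is symmetric about $w_j$. Since $\|\bm w\|<x_0$, the line meets the sphere of radius $x_0$ at some $x$ with $|x|\le2x_0$. Properties (i) and (iii) give the first bound below, and symmetry and (ii) give the second:
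\[
\int_If^2\,dx\ge\frac{d^{-10}}4,\qquad \Big|\int_I(x-w_j)f^2\,dx\Big|=O(n^{10}e^{-2n}).
\]
Estimate $f$ on a grid of spacing $d^{-13}$, using $O(d^{24.5})$ independent runs of the test at each point and in case (b). By Step 2, (iii) and Hoeffding's inequality, this gives a step function $\wh f$ with $\sup_I|\wh f-f|=O(d^{-12})$, except with probability $2^{-2\sqrt d}$. On this event,
\[
\wh w_j=\frac{\int_Ix\wh f^2\,dx}{\int_I\wh f^2\,dx}\qquad\text{satisfies}\qquad|\wh w_j-w_j|=O(n^{10}d^{-2})\le\frac1d .
\]
Doing this for all $j$ gives $\wh{\bm r}=\wh{\bm w}/(2\pi\nu)$ with $\|\wh{\bm r}-\bm r\|\le\ell$.

\paragraph{Step 4: iteration.}
The point $2(\bm t-\wh{\bm r})$ is within $2\ell$ of $2\bm t_0$, so we can repeat Step 3 with fresh samples. After $n$ rounds we have a point within $2\ell$ of $2^n\bm t_0$. Dividing by $2^n$ gives a point within $2^{-n}\lambda_1(\Lambda)$ of $\bm t_0$, and Lemma~\ref{lem:lll} recovers $\bm t_0$. In total we use $d^{38.5}n^{O(1)}\le d^{39}$ samples, and the failure probability is at most $n^22^{-2\sqrt d}\le2^{-\sqrt d}$.
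\end{proof}

\subsection{Proof of Theorem~\ref{thm:red}}

Call a deterministic classical circuit an \emph{$\ell$-decoder} if it returns the closest lattice vector for every input within distance $\ell$ of $\Lambda$. Inputs have a fixed bit length $n^{O(1)}$, large enough for the BDD target and for the queries in Lemma~\ref{lem:regev}. Lemma~\ref{lem:lll} provides a number $\ell_0\in[2^{-2n}\lambda_1(\Lambda),2^{-n}\lambda_1(\Lambda)]$ and an $\ell_0$-decoder.

Suppose we have an $\ell$-decoder with $\ell\le\lambda_1(\Lambda)/n^{10}$. Use Lemma~\ref{lem:regev} to draw $d^{39}$ samples. Hard-wire them, together with random coins, into the algorithm of Lemma~\ref{lem:decode}. A union bound over all inputs shows that the resulting circuit is a $2\ell$-decoder, except with probability
\[
2^{n^{O(1)}}2^{-\sqrt d}+d^{39}2^{-\Omega(n)}=o(1/n).
\]
The last equality holds because $n\ge u_0\log d$ and $u_0$ is large. The new circuit does not call the old one. Its size is thus bounded by the same polynomial in $T(d)$ in every round.

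Perform $2n$ rounds, starting from $\ell_0$. With probability $1-o(1)$, one of the circuits is an $\ell$-decoder for some $\ell>\lambda_1(\Lambda)/n^{10}$. Run all the circuits on the target, and return the nearest output that belongs to $\Lambda$. Since $T(d)\ge d$ and $n^{O(1)}=d^{o(1)}$, the total time is $O(T(d)^{C_0})$ for a universal $C_0$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Choose an integer $u_1\ge2u_0$ with $CC_0/u_1<\kappa$, and put $d(n)=2^{\lceil n/u_1\rceil}$. For large $n$, the ratio $u=n/\log d$ lies in $[u_0,2u_1]$. Let $c=(2u_1)^{-34/\rho}$, so that $\setX(\rho,u^{-34/\rho})\subseteq\setX(\rho,c)$. If $\limsup_dR_d(\wh\cX;\rho,c)<1$, then Theorem~\ref{thm:red} solves BDD in time $O(d^{CC_0})=O(2^{\kappa n})$. This contradicts Assumption~\ref{ass}. \qed

\section{Proof of Theorem~\ref{thm:ld}}\label{app:ld}

We add up many parity matrices whose row and column labels are hidden. Low-degree tests for related models with hidden algebraic labels are studied in \cite{BB}.

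For a small constant $q>0$, put $h=\rho/(6\log(1/q))$ and $\Delta=\lfloor1/(20q)\rfloor$. As $q\to0$, we have $h^2\Delta\to\infty$ and $h/q\to\infty$. We can therefore fix $q=q(\rho)<1/20$ with
\[
h^2/120\ge32/\Delta,\qquad 2e(1+10q^{-2}/h)\le q^{-3}.
\]
Set
\[
c=1/\Delta,\quad\omega=d^c,\quad m=\lceil\omega^{30}\rceil,\quad n=\lceil9q^{-2}\log d\rceil,\quad k=\lceil h\log d\rceil .
\]
These choices imply $33c<\rho/2$. Call a pair $\bm x,\bm y\in\{0,1\}^n$ \emph{exceptional} if $|\ip{\bm x}{\bm y}-q^2n|>k/2$.

\paragraph{Step 1: lists of labels.}
We give each of the $d$ rows and each of the $p$ columns its own list of $d^{19}$ vectors in $\{0,1\}^n$, with the following properties.
\begin{enumerate}
\item[(a)] Let $1\le j\le\Delta$, and let $\bm x_1,\dots,\bm x_j$ come from the lists of distinct rows. The average of $\prod_i(-1)^{\ip{\bm x_i}{\bm y}}$ over $\bm y$ in any column list has absolute value at most $d^{-8}$. The same holds with rows and columns exchanged.
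\item[(b)] Among all pairs of a row item and a column item, a fraction at most $4\omega^{-32}$ is exceptional.
\end{enumerate}
To find such lists, draw all coordinates independently from $\mathrm{Bernoulli}(q)$. Each coordinate of $\bm z=\bm x_1+\dots+\bm x_j\bmod2$ equals one with probability at least $q$. Hence $\|\bm z\|_0\ge qn/2$, except with probability $e^{-qn/8}\le d^{-9/(8q)}$. There are at most $2\Delta d^{21\Delta}$ tuples on the two sides, and $21\Delta\le21/(20q)<9/(8q)$. So all tuples have this property with probability $1-o(1)$.

For such a $\bm z$, we have $\E_{\bm y}(-1)^{\ip{\bm z}{\bm y}}=(1-2q)^{\|\bm z\|_0}\in[0,d^{-9}]$. A list average deviates from this mean by more than $d^{-9}$ with probability at most $2e^{-d/2}$. Thus (a) holds with probability $1-o(1)$.

By the Chernoff bound, a pair is exceptional with probability at most
\[
2\exp\Big(-\frac{k^2}{12q^2n}\Big)\le2d^{-h^2/120}\le2\omega^{-32}.
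\]
So (b) holds with probability at least $1/2$. Fix lists satisfying both properties.

\paragraph{Step 2: the distribution $\pi$.}
Choose a label $\bm x_i$ for each row and $\bm y_j$ for each column, independently and uniformly from their lists. Put $\xi_{ij}=(-1)^{\ip{\bm x_i}{\bm y_j}}$. Take $m$ independent copies of this matrix, and let
\[
\bm X=\sqrt{\tau/m}\,\big(\bm\xi^{(1)}+\dots+\bm\xi^{(m)}\big).
\]
By Lemma~\ref{lem:interp}, each copy agrees at its nonexceptional positions with a matrix whose rank and entries are bounded by $q^{-3k}\le q^{-3}d^{\rho/2}$. Let $\Omega$ be the event that the copies have at most $D/\omega$ exceptional positions in total. Since $md^{\rho/2}=o(d^\rho)$, we have $\bm X\in\setX(\rho,c)$ on $\Omega$.

By (b), the expected total is at most $4m\omega^{-32}D\le D/(2\omega)$. Changing one row label changes the total by at most $p$, and changing one column label changes it by at most $d$. The bounded differences inequality gives
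\begin{equation}\label{eq:bad}
\Pr(\Omega^{\mathsf c})\le\exp\big(-d/(4m\omega^2)\big)\le e^{-\sqrt d}.
\end{equation}
Let $\pi$ be the law of $\bm X$ conditioned on $\Omega$. Steps 3--5 concern the unconditioned law.

\paragraph{Step 3: moments of one copy.}
View a set $H$ of matrix positions as a bipartite graph with $v$ nonisolated vertices, and let $\mu(H)=\E\prod_{(i,j)\in H}\xi_{ij}$. Call a nonisolated vertex \emph{light} if its degree is at most $\Delta$. There are at least $v-2|H|/\Delta$ light vertices.

Given the row labels, the columns are independent, and by (a) each light column contributes a factor of absolute value at most $d^{-8}$. The same argument applies to rows. One side contains at least half of the light vertices, so
\[
|\mu(H)|\le d^{-4(v-2|H|/\Delta)}=d^{-4v}\omega^{8|H|}.
\]
At most $(2d^2)^vj^{2j}$ sets $H$ have $v$ vertices and $j$ edges. Therefore
\begin{equation}\label{eq:gen}
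\sum_{1\le|H|\le4\omega}|\mu(H)|\,\omega^{-11|H|}\le\sum_{v\ge2}(2d^{-2})^v\sum_{j\ge1}(16/\omega)^j\le\frac1d .
\end{equation}

\paragraph{Step 4: shuffling the copies.}
At each matrix position, permute the $m$ signs uniformly at random, independently across positions. This does not change $\bm X$. Let $P$ be the law of the shuffled array on $\{\pm1\}^{Dm}$, and let $Q$ be the uniform law. Under $Q$, the matrix $\bm X$ has law $\pi_0$. Let $\Gamma_j$ be the degree-$j$ part of the Fourier expansion of $dP/dQ$. Norms of functions below are taken under $Q$.

A set of $j$ coordinates of the array is a tuple $(H_1,\dots,H_m)$ with $\sum_l|H_l|=j$. Before shuffling, its Fourier coefficient is $\prod_l\mu(H_l)$. Shuffling replaces this coefficient by its average over the orbit of the tuple. If position $e$ occurs in $a_e$ of the sets, the orbit has size $\prod_e\binom m{a_e}\ge(m/j)^j$.

An orbit $\mathcal O$ contributes $|\mathcal O|^{-1}\big(\sum_{\mathcal O}\prod_l\mu(H_l)\big)^2$ to $\|\Gamma_j\|_2^2$. Using \eqref{eq:gen}, we obtain for $1\le j\le4\omega$
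\begin{equation}\label{eq:level}
\|\Gamma_j\|_2\le\Big(\frac jm\Big)^{j/2}\sum_{\sum_l|H_l|=j}\ \prod_l|\mu(H_l)|
\le\Big(\frac{4\omega}{m}\Big)^{j/2}\omega^{11j}\Big(1+\frac1d\Big)^m\le\omega^{-3j}.
\end{equation}

\paragraph{Step 5: comparison of second moments.}
Hypercontractivity \cite[Theorem 9.21]{OD} states that $\|g\|_t\le(t-1)^{\deg(g)/2}\|g\|_2$ on the uniform cube, for $t\ge2$. Let $f$ have degree at most $2\omega$. By H\"older's inequality, hypercontractivity and \eqref{eq:level},
\begin{align}
|\E_Pf^2-\E_Qf^2|&\le\sum_{1\le j\le4\omega}\|\Gamma_j\|_{1+2\omega}\,\|f\|_{2+1/\omega}^2\notag\\
&\le e^2\sum_{j\ge1}\big(\sqrt{2\omega}\,\omega^{-3}\big)^j\,\E_Qf^2\le\omega^{-2}\,\E_Qf^2.\label{eq:compare}
\end{align}

\paragraph{Step 6: conditioning and conclusion.}
Let $f$ be a polynomial of degree at most $\omega$ in $\bm X$, and hence in the signs. Applying \eqref{eq:compare} to $f^2$, and then hypercontractivity, gives $\E_Pf^4\le2\cdot9^\omega(\E_Qf^2)^2$. By Cauchy--Schwarz and \eqref{eq:bad},
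\[
\E\big[f^2\bm1_{\Omega^{\mathsf c}}\big]\le\sqrt2\,3^\omega e^{-\sqrt d/2}\,\E_Qf^2\le\omega^{-2}\,\E_Qf^2 .
\]
Together with \eqref{eq:bad} and \eqref{eq:compare}, this proves \eqref{eq:gram}.

Finally, fix $\bm A$ and $\cE$. Each entry of $\wh\cX-\cX^\star$ is then a polynomial of degree at most $\omega$ in $\cX^\star$. Apply \eqref{eq:gram} to each entry, and average over $\bm A$ and $\cE$. The error under $\pi$ is at least $1-d^{-c}$ times the error under $\pi_0$. By Lemmas~\ref{lem:denoise} and~\ref{lem:mmse}, the latter is at least $(\frac\tau{1+\tau}-o(1))D\sigma^2$. This proves \eqref{eq:ldrisk}. \qed

\section{Proof of Proposition~\ref{prop:convex}}\label{app:convex}

Write $d=2^n$ and $\bm H(\bm x,\bm y)=(-1)^{\ip{\bm x}{\bm y}}$. Apply Lemma~\ref{lem:interp} with $\mu=n/4$ and $k=\lceil\epsilon n\rceil$. For small $\epsilon=\epsilon(\rho)$, the rank and entries of the approximating matrix are at most $d^\rho/2$. By Hoeffding's inequality, it differs from $\bm H$ on a fraction at most $2e^{-\epsilon^2n/2}$ of the positions. Hence $\bm H\in\setX(\rho,c)$ for some $c>0$.

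With probability tending to one, $\|\bm W\|_F=(1+o(1))d$ and $\ip{\bm W}{\bm H}=o(d^2)$. Work on this event. Put $\bm E=\wh{\bm L}+\wh{\bm S}-\bm H$, and suppose that $\|\bm E\|_F\le d/10$. The residual $\bm R=\bm W-\bm E$ then has $\|\bm R\|_F\ge0.8d$. The optimality conditions are
\[
\|\bm R\|\le\lambda_L,\qquad\|\bm R\|_\infty\le\lambda_S,\qquad\ip{\bm R}{\bm H+\bm E}=\lambda_L\|\wh{\bm L}\|_*+\lambda_S\|\wh{\bm S}\|_1 .
\]
The first two give $\lambda_L\ge0.8\sqrt d=0.8\|\bm H\|$ and $\lambda_S\ge0.8=0.8\|\bm H\|_\infty$. The third then gives
\[
\ip{\bm R}{\bm H+\bm E}\ge0.8\ip{\bm H}{\bm H+\bm E}\ge0.72d^2 .
\]
Direct expansion gives $\ip{\bm W-\bm E}{\bm H+\bm E}\le(0.2+o(1))d^2$, a contradiction. \qed

\section{Auxiliary Material}

\begin{lemma}[Regression yields denoising]\label{lem:denoise}
Every estimator $\wh\cX$ in \eqref{eq:model}--\eqref{eq:rip} gives, with polynomial overhead, a randomized denoiser for $\cX+\mathcal W$, where $\mathcal W$ is standard Gaussian. Its mean squared error at $\cX$ equals $\sigma^{-2}$ times that of $\wh\cX$ at $\cX^\star=\sigma\cX$.
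\end{lemma}

\begin{proof}
Generate $\bm A$. By \eqref{eq:rip}, the matrix $\bm\Sigma=\sigma_e^2\bm I-\sigma^2\bm A^\top\bm A$ is positive semidefinite. Add an independent $\cN(\bm0,\bm\Sigma)$ vector to each mode-3 fiber of $\sigma(\cX+\mathcal W)\times_3^1\bm A$. The result follows \eqref{eq:model} with $\cX^\star=\sigma\cX$. Return $\wh\cX/\sigma$.
\end{proof}

\begin{lemma}[Independent entries]\label{lem:mmse}
Let $\bm X$ have $D$ i.i.d.\ entries with finite variance, whose common law converges weakly to $\cN(0,\tau)$. Every estimator of $\bm X$ from $\bm X+\bm W$, with $\bm W$ standard Gaussian, has mean squared error at least $(\frac\tau{1+\tau}-o(1))D$.
\end{lemma}

\begin{proof}
The Bayes error per entry is $\int(\mu_2-\mu_1^2/\mu_0)\,dy$, where $\mu_j(y)=\E[X_{11}^j\phi(y-X_{11})]$. The integrand is nonnegative. It converges pointwise, because $x\mapsto x^j\phi(y-x)$ is bounded and continuous. The limit integrates to the Gaussian Bayes error $\tau/(1+\tau)$, and Fatou's lemma applies.
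\end{proof}

\begin{lemma}[Interpolation of parity, after \cite{AW}]\label{lem:interp}
Let $1\le k\le n$ be integers and let $\mu\in[k/2,n]$. There is a real matrix $\bm L$ indexed by $\{0,1\}^n\times\{0,1\}^n$ such that $\bm L(\bm x,\bm y)=(-1)^{\ip{\bm x}{\bm y}}$ whenever $|\ip{\bm x}{\bm y}-\mu|\le k/2$, and
\[
\max\{\rank(\bm L),\|\bm L\|_\infty\}\le\big(2e(n+k)/k\big)^k .
\]
\end{lemma}

\begin{proof}
Let $t_0=\lceil\mu-k/2\rceil$ and $P(t)=(-1)^{t_0}\sum_{j=0}^k(-2)^j\binom{t-t_0}j$. The binomial theorem gives $P(t)=(-1)^t$ for $t=t_0,\dots,t_0+k$. Put $\bm L(\bm x,\bm y)=P(\ip{\bm x}{\bm y})$. Each column is a multilinear polynomial of degree at most $k$ in $\bm x$, so the rank is at most $\sum_{j\le k}\binom nj$. For integers $t\in[0,n]$, we have $|P(t)|\le2^k\sum_{j\le k}\binom{n+k}j$. Both quantities are at most $(2e(n+k)/k)^k$.
\end{proof}

\begin{lemma}[Lattice reduction, \cite{LLL,Babai}]\label{lem:lll}
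For $n\ge2$, deterministic polynomial-time algorithms find a nonzero vector of $\Lambda$ of length at most $2^{n/2}\lambda_1(\Lambda)$, and find the closest lattice vector to any point within distance $2^{-n}\lambda_1(\Lambda)$ of $\Lambda$.
\end{lemma}

\begin{lemma}[Quantum sampling, {\cite[Lemma 3.14 and its proof]{Regev}}]\label{lem:regev}
Let $\ell<\lambda_1(\Lambda)/2$. Given an oracle that returns the closest lattice vector to every point within distance $\ell$ of $\Lambda$, a polynomial-time quantum algorithm outputs a sample within TV distance $2^{-\Omega(n)}$ of the distribution on $\Lambda^*$ with weights proportional to $\exp(-2\pi\ell^2\|\bm v\|^2/n)$.
\end{lemma}

\end{document}
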